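\documentclass[notitlepage,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{eucal}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\pAct}{\tilde{\mathbb{U}}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Usm}{\mathfrak{U}^{\mathrm{SM}}}
\newcommand{\Sob}{\mathscr{W}}
\newcommand{\Sobl}{\mathscr{W}_{\mathrm{loc}}}
\newcommand{\Lg}{\mathscr{L}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\Cc}{\mathcal{C}}
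\newcommand{\Lyap}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Risk-sensitive zero-sum games: a short proof]
{Risk-sensitive zero-sum differential games under geometric stability: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two players control the drift of a nondegenerate diffusion in $\Rd$ and compete over its long-run risk-sensitive cost. Assuming a uniform geometric Lyapunov inequality whose rate dominates the nonnegative running cost, Biswas and Saha proved that the game has a value, that the value is an eigenvalue of the Hamilton--Jacobi--Isaacs equation with a unique normalized positive eigenfunction, and that the stationary Markov saddle points are exactly the mini-max selectors. We give a short proof under the same hypotheses. It needs no principal eigenvalue theory, no Harnack inequality, no stochastic representation of eigenfunctions and no one-player control problem.
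\end{abstract}

\maketitle

\section{\bf Introduction}

The subject of this article is a zero-sum game played on a nondegenerate diffusion in $\Rd$. Both players act on the drift, using mixed actions chosen from the observed path. The first player pays the second the exponential growth rate of $\Exp\exp\int_0^Tc\,\D t$, where $c\ge0$ is a running cost. The dynamics satisfy a geometric Lyapunov inequality, uniformly in the actions, with a rate that dominates $c$. In this setting Biswas and Saha \cite[Theorem~2.1]{BS} proved the following about the Hamilton--Jacobi--Isaacs (HJI) equation.
\begin{itemize}
\item {\it Existence and uniqueness.} The game has a value $\Lambda$. The HJI equation with eigenvalue $\Lambda$ has a positive solution $V\in\Cc^2(\Rd)$, and only one up to a constant factor.
\item {\it Verification.} A pair of stationary Markov controls is a saddle point if and only if it is, almost everywhere, a mini-max selector of that equation.
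\end{itemize}
Our aim is a short proof of this theorem, which is stated in full as Theorem~\ref{T2.1}.

An account of ergodic risk-sensitive control can be found in the survey \cite{BB}. The game was first treated, for bounded data, by Basu and Ghosh \cite{BG}. As explained in \cite{BS}, the main obstacle is that an elliptic operator on $\Rd$ can have a half-line of eigenvalues with positive eigenfunctions \cite{BR}, so solving the HJI equation does not by itself identify the value. The proof in \cite{BS} starts from Dirichlet eigenpairs of nonlinear operators \cite{Arm,QS} and passes to the limit by Harnack's inequality. It then solves an auxiliary maximization problem through a sequence of perturbed costs, and it takes from \cite{ABS} the solution of the minimization problem and the link between principal eigenvalues and hitting-time representations of eigenfunctions. Such representations are also central in later work on reflected and nonzero-sum games \cite{GP,GKPP}. We know of no other proof of the theorem.

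Our main observation is that the value can be read directly from the HJI equation. We build a Lyapunov function $h\ge1$ and an eigenpair $(V,\Lambda)$ with $V/h\to0$ at infinity, and we look at
\[
V+\eps h\qquad\text{and}\qquad V-\eps h .
\]
If the minimizer uses a selector, the first function is a supersolution bounded away from zero, whatever the opponent does. If the maximizer uses a selector, the second is a subsolution which is positive only on a bounded set. In both cases the eigenvalue changes by $O(\eps)$, so It\^o's formula gives both saddle point inequalities. The eigenpair itself is a limit of solutions of equations with the absorption term $\frac1n\psi\log\psi$, and one comparison argument supplies the bounds needed to take the limit. Uniqueness and the description of all stationary saddle points then follow from one lemma on linear operators. Apart from well-posedness of the state equation and the minimax and measurable selection theorems, we quote only the four textbook facts (F1)--(F4) of Section~\ref{S2}.

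Several ingredients have earlier sources. The term $\frac1n\psi\log\psi$ is a discount in the equation for $\log\psi$. This approximation was used by Fleming and McEneaney \cite{FM}, and in discrete time by Di Masi and Stettner \cite{DS}. Solving such Dirichlet problems by the Leray--Schauder theorem is standard; compare \cite[Theorem~3.1]{GKPP}. Perturbing an eigenfunction into a supersolution with positive infimum is an idea from Berestycki and Rossi \cite[Theorem~1.9]{BR}. Its Lyapunov version for convex operators, due to Biswas and Roychowdhury \cite[Theorem~2.3(iv)]{BRo}, is the closest precedent for our use of $V+\eps h$. Those two papers also use polynomial weights in maximum principles on $\Rd$. Bounds for eigenfunctions by a fractional power of the Lyapunov function, the touching argument in Lemma~\ref{L4.2}, and the pairing of selectors in the uniqueness proof appear in \cite{BS}; see also \cite[Theorem~2.15]{AB}. What we add is the two-sided perturbation as a verification argument for the game, and a construction of the eigenpair that uses neither spectral theory nor Harnack's inequality.

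Section~\ref{S2} describes the model, states the theorem and collects the tools. Eigenpairs are constructed in Section~\ref{S3}, and the theorem is proved in Section~\ref{S4}.

\subsection*{Notation}
We write $B_r=\{x\in\Rd:\abs{x}<r\}$, and $\tau(D)$ for the first time at which the state process leaves an open set $D$. Repeated indices are summed. For $h>0$, the notation $f=o(h)$ means that $f(x)/h(x)\to0$ as $\abs{x}\to\infty$. Throughout, $p=d+1$, so the Sobolev space $\Sob^{2,p}(B_r)$ embeds in $\Cc^{1,1/p}(\bar B_r)$ and compactly in $\Cc^1(\bar B_r)$. Differential relations between Sobolev functions hold almost everywhere.

\section{\bf Settings and main results}\label{S2}

Let $\Act_1,\Act_2$ be compact metric spaces. The data of the game are continuous maps
\[
b\colon\Rd\times\Act_1\times\Act_2\to\Rd,\qquad
c\colon\Rd\times\Act_1\times\Act_2\to[0,\infty),\qquad
\sigma\colon\Rd\to\RR^{d\times d}.
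\]
We put $a=\sigma\sigma^{\mathsf T}$ and always assume the following.
\begin{itemize}
\item[(A1)] \emph{Regularity.} $b$, $c$ and $\sigma$ are locally Lipschitz in $x$, uniformly in the actions.
\item[(A2)] \emph{Growth.} For some $C_0>0$, $\langle b(x,u),x\rangle^++\operatorname{trace}a(x)\le C_0(1+\abs{x}^2)$ for all $x,u$.
\item[(A3)] \emph{Nondegeneracy.} $a$ is uniformly positive definite on every ball.
\end{itemize}
Let $\pAct_i$ be the compact metrizable space of probability measures on $\Act_i$, and let $\pAct=\pAct_1\times\pAct_2$. For $u=(u_1,u_2)\in\pAct$, define $b(x,u)$ and $c(x,u)$ by integrating against $u_1\otimes u_2$, and set
\[
\Lg^uf=\tfrac12a^{ij}\partial_{ij}f+b(\cdot,u)\cdot\nabla f,\qquad
\sA^uf=\Lg^uf+c(\cdot,u)f .
\]

The set $\Uadm_i$ of admissible controls of player $i$ consists of the $\pAct_i$-valued feedback controls, that is, the progressively measurable functionals of the path of $X$. For $U=(U^1,U^2)\in\Uadm_1\times\Uadm_2$, the equation
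\[
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t,\qquad X_0=x,
\]
with $W$ a standard Wiener process, has a unique weak solution, defined for all times \cite[Theorem~2.2.11]{ABG}. The stationary Markov controls $U^i_t=v_i(X_t)$, with $v_i\colon\Rd\to\pAct_i$ Borel, form the subset $\Usm_i$. For $v\in\Usm:=\Usm_1\times\Usm_2$ we write $b_v(x)=b(x,v(x))$, $c_v(x)=c(x,v(x))$ and $\sA_vf(x)=\sA^{v(x)}f(x)$. The payoff is defined by
\[
Z_T=\exp\int_0^Tc(X_t,U_t)\,\D t,\qquad
\sE_x(U)=\limsup_{T\to\infty}\frac1T\log\Exp_x[Z_T],\qquad
\sE(U)=\inf_{x\in\Rd}\sE_x(U).
\]
A pair $(v_1,v_2)\in\Usm$ is a \emph{saddle point} if
\begin{equation}\label{saddle}
\sE(v_1,U^2)\le\sE(v_1,v_2)\le\sE(U^1,v_2)\qquad\text{for all }U^1\in\Uadm_1,\ U^2\in\Uadm_2 .
\end{equation}

Here are the two stability hypotheses of \cite{BS}. Each asks for a function $\Lyap\in\Cc^2(\Rd)$ with $\inf\Lyap>0$, a compact set $\sK$ and a constant $\beta$. The function $\Lyap$ need not tend to infinity.

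\begin{condition}\label{C1}
For some constant $\gamma>\norm{c}_\infty$ we have $\Lg^u\Lyap\le\beta\Ind_{\sK}-\gamma\Lyap$ for all $u\in\Act_1\times\Act_2$.
\end{condition}

\begin{condition}\label{C2}
For some positive continuous $\ell$ with compact sublevel sets we have $\Lg^u\Lyap\le\beta\Ind_{\sK}-\ell\Lyap$ for all $u\in\Act_1\times\Act_2$, and
\[
\limsup_{\abs{x}\to\infty}\frac{\max_uc(x,u)}{\ell(x)}<1 .
\]
\end{condition}

These inequalities, like (A1) and (A2), extend to $u\in\pAct$ by integration. The map $u\mapsto\sA^uf(x)$ is continuous and affine in each component, so its max-min and min-max agree \cite[Theorem~3]{Fan}. The HJI equation is
\begin{equation}\label{HJI}
\max_{u_2\in\pAct_2}\min_{u_1\in\pAct_1}\sA^{(u_1,u_2)}V
=\min_{u_1\in\pAct_1}\max_{u_2\in\pAct_2}\sA^{(u_1,u_2)}V=\Lambda V\qquad\text{in }\Rd .
\end{equation}
Given a solution $V$, we call $v_1\in\Usm_1$ an \emph{outer minimizing selector} and $v_2\in\Usm_2$ an \emph{outer maximizing selector} if, respectively,
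\begin{equation}\label{sel}
\max_{u_2}\sA^{(v_1(x),u_2)}V(x)=\Lambda V(x),\qquad
\min_{u_1}\sA^{(u_1,v_2(x))}V(x)=\Lambda V(x)
\end{equation}
for almost every $x$. Selectors exist by the measurable maximum theorem \cite[Theorem~18.19]{AliBor}: if a function is Borel in $x$ and continuous in a variable ranging over a compact metric space, then its maximum in that variable is Borel and is attained by a Borel function of $x$.

\begin{theorem}[Biswas and Saha]\label{T2.1}
Assume {\rm(A1)--(A3)} and one of Conditions~\ref{C1} and~\ref{C2}. Then \eqref{HJI} has a solution $(V,\Lambda)\in\Cc^2(\Rd)\times\RR$ with $V>0$ and $V(0)=1$ for which the following hold.
\begin{enumerate}
\item[(i)] For every $x\in\Rd$,
\[
\inf_{U^1\in\Uadm_1}\sup_{U^2\in\Uadm_2}\sE_x(U^1,U^2)
=\sup_{U^2\in\Uadm_2}\inf_{U^1\in\Uadm_1}\sE_x(U^1,U^2)=\Lambda .
\]
\item[(ii)] Any outer minimizing selector $v_1^*$ and any outer maximizing selector $v_2^*$ form a saddle point, and $\sE(v_1^*,v_2^*)=\Lambda$.
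\item[(iii)] For this $\Lambda$, the function $V$ is the only positive solution of \eqref{HJI} in $\Cc^2(\Rd)$ equal to $1$ at the origin.
\item[(iv)] In every saddle point $(\hat v_1,\hat v_2)\in\Usm$, the control $\hat v_1$ is an outer minimizing selector and $\hat v_2$ is an outer maximizing selector.
\end{enumerate}
\end{theorem}

We have made explicit two conventions that are implicit in \cite{BS}: eigenfunctions are positive, and selectors are defined up to null sets. Both are necessary. For $d=1$ without controls, \eqref{HJI} has a two-dimensional space of solutions, and changing a stationary control on a null set does not change the payoff.

We close the section with the tools. Let $L=\frac12a^{ij}\partial_{ij}+\hat b\cdot\nabla+\hat c$, where $\hat b$ and $\hat c$ are Borel and locally bounded on $\Rd$.
\begin{itemize}
\item[(F1)] \emph{Strong maximum principle.} If $D$ is open and connected, $\varphi\in\Sobl^{2,p}(D)$, $\varphi\le0$ and $L\varphi\ge0$, then either $\varphi<0$ in $D$ or $\varphi\equiv0$. This is \cite[Theorem~9.6]{GT} applied to $L-\hat c^{\,+}$.
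\smallskip
\item[(F2)] \emph{Linear theory} \cite[Theorems~9.11, 9.13, 9.15 and 9.19]{GT}. Let $D$ be a ball. The operator $\frac12a^{ij}\partial_{ij}$ is an isomorphism from $\{\varphi\in\Sob^{2,p}(D):\varphi|_{\partial D}=0\}$ onto $L^p(D)$. For $\varphi\in\Sob^{2,p}(D)$, the estimate
\[
\norm{\varphi}_{\Sob^{2,p}(D')}\le C\bigl(\norm{\varphi}_{L^p(D)}+\norm{L\varphi}_{L^p(D)}\bigr)
\]
holds for $D'\Subset D$, and for $D'=D$ if $\varphi|_{\partial D}=0$. The constant depends on $\hat b,\hat c$ only through their bounds on $D$. If $a^{ij}\partial_{ij}\varphi$ is locally H\"older continuous, then $\varphi\in\Cc^2(D)$.
\smallskip
\item[(F3)] \emph{Leray--Schauder theorem} \cite[Theorem~11.3]{GT}. A continuous compact map $S$ of a Banach space into itself has a fixed point if the solutions of $\varphi=tS\varphi$, $0\le t\le1$, form a bounded set.
\smallskip
\item[(F4)] \emph{Krylov's estimate and the It\^o--Krylov formula} \cite[Sections~2.2 and~2.10]{Kry}. Under any admissible pair $U$, the process $X$ almost surely spends zero time in a given Lebesgue null set. If $\varphi\in\Sobl^{2,p}(\Rd)$, $\mu\in\RR$, $D\ni x$ is bounded and open, and $\rho=T\wedge\tau(D)$, then
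\[
\Exp_x\bigl[\E^{-\mu\rho}Z_\rho\,\varphi(X_\rho)\bigr]
=\varphi(x)+\Exp_x\int_0^\rho\E^{-\mu t}Z_t\,(\sA^{U_t}-\mu)\varphi(X_t)\,\D t .
\]
\end{itemize}

We shall use (F1) mostly through the usual comparison principle.

\begin{lemma}\label{L2.1}
Let $D$ be bounded and open, and let $\varphi,f\in\Sobl^{2,p}(D)\cap\Cc(\bar D)$ satisfy $f>0$ on $\bar D$ and $L\varphi\ge0\ge Lf$ in $D$. If $\kappa\ge0$ and $\varphi\le\kappa f$ on $\partial D$, then $\varphi\le\kappa f$ in $D$.
\end{lemma}

\begin{proof}
Otherwise $\kappa'=\max_{\bar D}(\varphi/f)$ exceeds $\kappa$ and is attained in $D$. By (F1), $\varphi-\kappa'f$ vanishes on a component of $D$, and hence at some point of $\partial D$. This contradicts the boundary inequality.
\end{proof}

Conditions~\ref{C1} and~\ref{C2} enter the proof only through the next lemma.

\begin{lemma}\label{L2.2}
Under either condition, there are functions $g,h\in\Cc^2(\Rd)$ with $g,h\ge1$ and $g=o(h)$, a closed ball $\sB$, and constants $M,\delta>0$ such that
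\begin{equation}\label{lyap}
\sA^uf\le(M\Ind_{\sB}-\delta)f\qquad\text{for }f\in\{g,h\}\text{ and all }u\in\pAct .
\end{equation}
\end{lemma}

\begin{proof}
Rescale so that $\Lyap\ge1$, and put $\ell\equiv\gamma$ under Condition~\ref{C1}. In both cases $\inf\ell>0$, and there are $\theta\in(0,1)$ and a closed ball $\sB$ outside which $c\le\theta\ell$ and $\Lg^u\Lyap\le-\ell\Lyap$. Choose $\eta\in(0,1-\theta)$ so small that $\delta:=(1-\eta-\theta)\inf\ell-2C_0\eta>0$, and set
\[
g=\Lyap^{1-\eta},\qquad h=\Lyap^{1-\eta}(1+\abs{x}^2)^\eta .
\]
Both have the form $f=\Lyap^{1-\eta}q^\eta$, where $q=1$ or $q=1+\abs{x}^2$, and $\Lg^uq\le2C_0q$ by (A2). The chain rule gives
\[
\frac{\Lg^uf}{f}=(1-\eta)\frac{\Lg^u\Lyap}{\Lyap}+\eta\frac{\Lg^uq}{q}
-\frac{\eta(1-\eta)}2\Bigl|\sigma^{\mathsf T}\nabla\log\frac{\Lyap}{q}\Bigr|^2 .
\]
Thus $\sA^uf/f\le-(1-\eta-\theta)\ell+2C_0\eta\le-\delta$ outside $\sB$. On the compact set $\sB\times\pAct$ this quotient is bounded, which provides $M$.
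\end{proof}

From now on one of the two conditions is in force, and $g,h,\sB,M,\delta$ are fixed.

\section{\bf An eigenvalue problem}\label{S3}

We need eigenpairs for the HJI operator and, in part (iv), for the linear operators $\sA_v$. One construction serves for both. Let $H$ be either
\[
H(x,r,\xi)=\max_{u_2}\min_{u_1}\bigl(b(x,u)\cdot\xi+c(x,u)r\bigr)
\quad\text{or}\quad
H(x,r,\xi)=b_v(x)\cdot\xi+c_v(x)r ,
\]
where $v\in\Usm$ is given, and put $F\varphi=\frac12a^{ij}\partial_{ij}\varphi+H(x,\varphi,\nabla\varphi)$. In the variables $(r,\xi)$, the function $H$ is positively homogeneous of degree one and Lipschitz, locally uniformly in $x$. Also, for any Borel functions $r(x)$ and $\xi(x)$ there is $w\in\Usm$ with
\begin{equation}\label{lin}
H(x,r(x),\xi(x))=b_w(x)\cdot\xi(x)+c_w(x)r(x).
\end{equation}
In the first case, select a maximizer $w_2$ and then a minimizer $w_1$ against it. In the second, take $w=v$.

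\begin{theorem}\label{T3.1}
Under the hypotheses of Theorem~\ref{T2.1}, there are $\lambda\ge0$ and a positive $\Psi\in\Sobl^{2,p}(\Rd)$ such that $F\Psi=\lambda\Psi$ and $\Psi=o(h)$.
\end{theorem}

We first solve a discounted equation in $B_n$, for $n$ so large that $\sB\subset B_n$.

\begin{lemma}\label{L3.1}
There is $\psi_n\in\Sob^{2,p}(B_n)$ with $\psi_n\ge1$ and
\begin{equation}\label{disc}
F\psi_n=\tfrac1n\psi_n\log\psi_n\quad\text{in }B_n,\qquad\psi_n=1\quad\text{on }\partial B_n .
\end{equation}
\end{lemma}

\begin{proof}
For $\varphi\in\Cc^1(\bar B_n)$ write $\psi=1+\varphi^+$, and let $S\varphi\in\Sob^{2,p}(B_n)$ solve
\[
\tfrac12a^{ij}\partial_{ij}(S\varphi)=\tfrac1n\psi\log\psi-H(x,\psi,\nabla\varphi),\qquad S\varphi|_{\partial B_n}=0 .
\]
The right side defines a continuous map from $\Cc^1(\bar B_n)$ to $L^p(B_n)$ which is bounded on bounded sets. By (F2), $S$ is therefore a continuous compact map of $\Cc^1(\bar B_n)$ into itself.

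Suppose that $\varphi=tS\varphi$ with $0\le t\le1$. By \eqref{lin}, for some $w\in\Usm$,
\[
\tfrac12a^{ij}\partial_{ij}\varphi+t\,b_w\cdot\nabla\varphi=t\,\psi\bigl(\tfrac1n\log\psi-c_w\bigr).
\]
Let $R=\exp(n\sup_{B_n\times\pAct}c)$. The right side is nonpositive on $\{\varphi<0\}$, since $\psi=1$ there and $c\ge0$. It is nonnegative on $\{\varphi>R\}$. Lemma~\ref{L2.1} with $f=1$, applied to $-\varphi$ on the first set and to $\varphi$ on the second, shows that both are empty. Hence $0\le\varphi\le R$, and (F2) bounds $\varphi$ in $\Sob^{2,p}(B_n)$, so in $\Cc^1(\bar B_n)$, independently of $t$ and $w$. By (F3), $S$ has a fixed point $\varphi$. We have just seen that $\varphi\ge0$, so $\psi_n=1+\varphi$ solves \eqref{disc}.
\end{proof}

\begin{lemma}\label{L3.2}
Let $m_n=\max_{\sB}\psi_n$. Then $\psi_n\le m_ng$ and $\psi_n\le\E^{nM}g$ in $B_n$.
\end{lemma}

\begin{proof}
Let $\kappa$ be either $m_n$ or $\E^{nM}$, and put $D=\{x\in B_n:\psi_n>\kappa g\}$. Since $\kappa g\ge1$, we have $\psi_n\le\kappa g$ on $\partial D$. In $D$ we have $\psi_n>\kappa$, and therefore
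\[
\tfrac1n\log\psi_n\ge M\Ind_{\sB}\qquad\text{in }D .
\]
Indeed, $D$ misses $\sB$ when $\kappa=m_n$, and the left side exceeds $M$ when $\kappa=\E^{nM}$. Choose $w_n\in\Usm$ with $F\psi_n=\sA_{w_n}\psi_n$, and let $L=\sA_{w_n}-M\Ind_{\sB}$. Then \eqref{disc} and \eqref{lyap} give $L\psi_n\ge0\ge Lg$ in $D$. By Lemma~\ref{L2.1}, $D$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3.1}]
Put $\Psi_n=\psi_n/m_n$ and $\lambda_n=\frac1n\log m_n$. By Lemma~\ref{L3.2},
\[
0<\Psi_n\le g,\qquad\max_{\sB}\Psi_n=1,\qquad0\le\lambda_n\le M+\tfrac1n\log\max_{\sB}g ,
\]
and by homogeneity,
\[
F\Psi_n=\sA_{w_n}\Psi_n=\lambda_n\Psi_n+\tfrac1n\Psi_n\log\Psi_n\qquad\text{in }B_n .
\]
The last term tends to zero locally uniformly, because $r\log r$ is bounded on bounded subsets of $(0,\infty)$. The coefficients of $\sA_{w_n}$ are locally bounded uniformly in $n$, so (F2) bounds $\Psi_n$ in $\Sob^{2,p}$ on every fixed ball. Along a subsequence, $\lambda_n\to\lambda\ge0$, and $\Psi_n\to\Psi$ weakly in $\Sobl^{2,p}(\Rd)$ and strongly in $\Cc^1_{\mathrm{loc}}(\Rd)$. The second-order term converges weakly and the term $H$ converges locally uniformly. Thus
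\[
F\Psi=\lambda\Psi,\qquad0\le\Psi\le g=o(h),\qquad\max_{\sB}\Psi=1 .
\]
Finally, $(\sA_w-\lambda)\Psi=0$ for some $w\in\Usm$ by \eqref{lin}, so (F1) applied to $-\Psi$ gives $\Psi>0$.
\end{proof}

\section{\bf Proof of Theorem~\ref{T2.1}}\label{S4}

The first lemma converts differential inequalities into bounds on the payoff. It applies to arbitrary admissible controls, which is why no one-player problem has to be solved.

\begin{lemma}\label{L4.1}
Let $\Psi\in\Sobl^{2,p}(\Rd)$ be positive and let $\lambda\ge0$. Let $X$ start from $x$ under $U\in\Uadm_1\times\Uadm_2$.
\begin{enumerate}
\item[(a)] If $(\sA^{U_t}-\lambda)\Psi(X_t)\le0$ for almost every $(t,\omega)$, then $\sE_x(U)\le\lambda$.
\item[(b)] If $(\sA^{U_t}-\lambda)\Psi(X_t)\ge0$ for almost every $(t,\omega)$, and $\Psi=o(h)$, then $\sE_x(U)\ge\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=M\max_{\sB}(h/\Psi)$. Since $\lambda\ge0$, \eqref{lyap} gives
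\begin{equation}\label{key}
(\sA^u-\lambda)h\le K\Psi-\delta h\qquad\text{in }\Rd,\text{ for all }u\in\pAct .
\end{equation}
Let $0<\eps\le\delta/K$ and $\Psi_\pm=\Psi\pm\eps h$.

(a) Along the trajectory, \eqref{key} yields
\[
(\sA^{U_t}-\lambda)\Psi_+\le\eps K\Psi\le\eps K\Psi_+ .
\]
Apply (F4) to $\Psi_+$ with $\mu=\lambda+\eps K$ and $D=B_n$. As $\Psi_+\ge\eps$ and $\tau(B_n)\to\infty$ almost surely, Fatou's lemma gives
\[
\eps\,\E^{-(\lambda+\eps K)T}\,\Exp_x[Z_T]\le\Psi_+(x)\qquad\text{for all }T>0 .
\]
Hence $\sE_x(U)\le\lambda+\eps K$. Now let $\eps\to0$.

(b) Along the trajectory, \eqref{key} and $\delta\ge\eps K$ yield
\[
(\sA^{U_t}-\lambda)\Psi_-\ge-\eps K\Psi+\eps\delta h\ge-\eps K\Psi_- .
\]
The open set $D=\{\Psi_->0\}$ is bounded because $\Psi=o(h)$, and it contains $x$ when $\eps$ is small. Apply (F4) to $\Psi_-$ in $D$ with $\mu=\lambda-\eps K$. Since $\Psi_-$ vanishes on $\partial D$,
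\[
0<\Psi_-(x)\le\E^{-\mu T}\,\Exp_x\bigl[Z_T\Psi_-(X_T)\Ind_{\{T<\tau(D)\}}\bigr]
\le\Bigl(\max_{\bar D}\Psi_-\Bigr)\E^{-\mu T}\,\Exp_x[Z_T] .
\]
Hence $\sE_x(U)\ge\lambda-\eps K$, and again we let $\eps\to0$.
\end{proof}

The second lemma is responsible for both (iii) and (iv).

\begin{lemma}\label{L4.2}
Let $v\in\Usm$ and $\lambda\ge0$. Suppose that $\varphi,\psi\in\Sobl^{2,p}(\Rd)$ are positive and
\[
\sA_v\varphi\ge\lambda\varphi,\qquad\sA_v\psi\le\lambda\psi,\qquad\varphi=o(h).
\]
Then $\varphi/\psi$ is constant. In particular, both inequalities are equalities almost everywhere.
\end{lemma}

\begin{proof}
Let $L=\sA_v-\lambda$, $\kappa=\max_{\sB}(\varphi/\psi)$ and $z=\varphi-\kappa\psi$. Then $Lz\ge0$ in $\Rd$ and $\max_{\sB}z=0$. Outside $\sB$ we have $Lh\le0$ by \eqref{lyap}. Fix $\eps>0$. For all large $n$, the inequality $z\le\eps h$ holds on the boundary of $B_n\setminus\sB$, and so it holds inside by Lemma~\ref{L2.1}. Letting $n\to\infty$ and then $\eps\to0$, we get $z\le0$ in $\Rd$. Since $z$ vanishes at a point of $\sB$, (F1) gives $z\equiv0$.
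\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2.1}]
Apply Theorem~\ref{T3.1} to the HJI operator and normalize at the origin. This gives $\Lambda\ge0$ and a positive $V=o(h)$ with $V(0)=1$ which solve \eqref{HJI} almost everywhere. Here $H$ is locally Lipschitz in all its variables by (A1), so $H(x,V,\nabla V)$ is locally H\"older continuous. By (F2), $V\in\Cc^2(\Rd)$, and \eqref{HJI} holds everywhere.

\smallskip
\emph{Parts (i) and (ii).} Let $v_1^*,v_2^*$ be selectors as in (ii). By \eqref{sel}, for $y$ outside a null set,
\[
\sA^{(v_1^*(y),u_2)}V(y)\le\Lambda V(y)\le\sA^{(u_1,v_2^*(y))}V(y)\qquad\text{for all }(u_1,u_2)\in\pAct .
\]
The process spends zero time in that null set, so Lemma~\ref{L4.1} gives
\begin{equation}\label{both}
\sE_x(v_1^*,U^2)\le\Lambda\le\sE_x(U^1,v_2^*)\qquad\text{for all }x\in\Rd,\ U^1\in\Uadm_1,\ U^2\in\Uadm_2 .
\end{equation}
Therefore $\inf\sup\sE_x\le\Lambda\le\sup\inf\sE_x$. As $\sup\inf\le\inf\sup$ always holds, (i) follows. Choosing $U^i=v_i^*$ in \eqref{both} gives $\sE_x(v_1^*,v_2^*)=\Lambda$, and taking infima over $x$ gives (ii).

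\smallskip
\emph{Part (iii).} Let $\tilde V\in\Cc^2(\Rd)$ be a positive solution of \eqref{HJI} with the same $\Lambda$ and $\tilde V(0)=1$. Take an outer minimizing selector $\tilde v_1$ for $\tilde V$, and put $v=(\tilde v_1,v_2^*)$. Then $\sA_vV\ge\Lambda V$ and $\sA_v\tilde V\le\Lambda\tilde V$. By Lemma~\ref{L4.2}, $V/\tilde V$ is constant, so $\tilde V=V$.

\smallskip
\emph{Part (iv).} For any $v\in\Usm$, Theorem~\ref{T3.1} provides a positive eigenfunction $\Psi_v=o(h)$ of $\sA_v$ with a nonnegative eigenvalue. By both parts of Lemma~\ref{L4.1}, this eigenvalue equals $\sE_x(v)$ for every $x$. Thus
\begin{equation}\label{linear}
\sA_v\Psi_v=\sE(v)\Psi_v .
\end{equation}
Now let $(\hat v_1,\hat v_2)\in\Usm$ be a saddle point. Its payoff is $\Lambda$, since \eqref{saddle} and \eqref{both} give
\[
\Lambda\le\sE(\hat v_1,v_2^*)\le\sE(\hat v_1,\hat v_2)\le\sE(v_1^*,\hat v_2)\le\Lambda .
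\]

Let $w_2(x)$ be a Borel maximizer of $u_2\mapsto\sA^{(\hat v_1(x),u_2)}V(x)$, and put $v=(\hat v_1,w_2)$. Then $\sA_vV\ge\Lambda V$ by \eqref{HJI}. Also $\sE(v)\le\Lambda$ by \eqref{saddle}, so $\sA_v\Psi_v\le\Lambda\Psi_v$ by \eqref{linear}. Lemma~\ref{L4.2} with $(\varphi,\psi)=(V,\Psi_v)$ gives $\sA_vV=\Lambda V$ almost everywhere. This is the first identity in \eqref{sel} for $\hat v_1$.

Next let $w_1(x)$ be a Borel minimizer of $u_1\mapsto\sA^{(u_1,\hat v_2(x))}V(x)$, and put $v=(w_1,\hat v_2)$. This time $\sA_vV\le\Lambda V$ and $\sE(v)\ge\Lambda$, so $\sA_v\Psi_v\ge\Lambda\Psi_v$. Lemma~\ref{L4.2} with $(\varphi,\psi)=(\Psi_v,V)$ gives $\sA_vV=\Lambda V$ almost everywhere. This is the second identity in \eqref{sel} for $\hat v_2$.
\end{proof}

\end{document}
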